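\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\TV}{{\rm TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\bm A}
\newcommand{\cP}{{\cal P}_{N,I,F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Price of Missing Entries in Recovering Low-Rank Joint Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensor models allow the joint probability mass function (PMF) of many random variables to be learned from incomplete records. When each entry of $S$ records is observed with probability $p$, Ibrahim and Fu obtained sample sizes proportional to $1/p^2$, under structural assumptions on the latent factors. This work determines how far such guarantees can extend when only the rank is constrained. We show that $p$ then enters the exponent: among total variation error bounds that are polynomial in the model size, the best rate is $S^{-\Theta(p)}$. An explicit binary example excludes every exponent above $p/2$, so any fixed fraction of missing entries destroys the usual root-$S$ rate. A second example shows that, for small $p$, even constant accuracy at rank $F$ requires $F^{\Omega(1/(p\log(1/p)))}$ records. Both examples can be made separable, and thus identifiable from pairwise marginals. Conversely, maximum likelihood recovers every rank-$F$ PMF of $N$ variables with $I$ values each, to accuracy $\varepsilon$, from $\widetilde O(NI)(2F/\varepsilon)^{O(1/p)}$ records. The main step is a stability inequality for erasures that does not depend on $N$ or $I$.
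\end{abstract}

\section{Introduction}
The joint PMF of $N$ discrete random variables (RVs) has exponentially many entries, and real datasets seldom reveal all $N$ variables in one record. Kargas {\it et al.}~\cite{kargas} addressed both difficulties by modeling the PMF as a nonnegative tensor of rank $F$ and recovering it from three-dimensional marginals. Yeredor and Haardt~\cite{yeredor} fitted the same model to the incomplete records by maximum likelihood.

Ibrahim and Fu~\cite{ibrahim} showed that pairwise marginals suffice when the latent factors satisfy identifiability conditions from nonnegative matrix factorization (NMF). Their motivation was sample complexity. If entries are observed with probability $p$, a given pair appears in a fraction $p^2$ of the records, and a given triple in a fraction $p^3$. They also pointed out that the maximum likelihood estimator (MLE) lacked a finite-sample recovery guarantee.

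One may hope to remove their conditions. The target is the joint PMF, and with complete records it can be learned from $\widetilde O(NIF/\varepsilon^2)$ samples whether or not its factors are identifiable; see, e.g., \cite{ashtiani}. It is therefore natural to ask whether missing entries always cost only a factor polynomial in $1/p$. We show that they do not, and we determine the cost up to a constant in the exponent.

\smallskip\noindent{\bf Contributions.}

\noindent$\bullet$ {\bf Lower Bounds.} Every estimator needs $\varepsilon^{-(2-o(1))/p}$ records, already for binary variables with $N$ and $F$ logarithmic in $1/\varepsilon$. For constant accuracy and small $p$, it needs $F^{\Omega(1/(p\log(1/p)))}$ records.

\noindent$\bullet$ {\bf A Dimension-Free Stability Inequality.} If the incomplete records of two rank-$F$ PMFs are $\Delta$-close in total variation, then the PMFs are $4F^2\Delta^{c_0p}$-close, where $c_0>0$ is absolute. The order $p$ of the exponent is optimal.

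\noindent$\bullet$ {\bf A Matching Guarantee for the MLE.} For each fixed $p>0$, the MLE recovers every low-rank PMF from polynomially many records. The degree of the polynomial is $O(1/p)$, which matches the first lower bound.

\smallskip\noindent{\bf Notation.} We write $[N]=\{1,\dots,N\}$, and logarithms are natural. The entrywise $\ell_1$ norm is $\|\cdot\|_1$. For PMFs, $\TV(P,Q)=\frac12\|P-Q\|_1$ and ${\rm H}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. For a real tensor $\mu$ and $T\subseteq[N]$, the marginal $\mu_T$ is obtained by summing out the indices outside $T$.

\section{Background}
\subsection{Low-Rank PMFs with Missing Entries}
Let $\cP$, with $I\ge2$, be the set of PMFs on $[I]^N$ of the naive Bayes form
\[
P(x_1,\dots,x_N)=\sum_{f=1}^F\bm\lambda(f)\prod_{n=1}^N\A_n(x_n,f),
\]
where $\bm\lambda$ and all columns of the $\A_n$'s are probability vectors. We use the sampling model of~\cite{ibrahim}. A record is a pair $(T,x_T)$, where $x\sim P$ and, independently, $T$ contains each index independently with probability $p\in(0,1]$. Its law is
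\[
P^{(p)}(T,x_T)=p^{|T|}(1-p)^{N-|T|}P_T(x_T).
\]
The same formula defines $\mu^{(p)}$ for any tensor $\mu$. We set
\[
\TV_p(P,Q)=\TV(P^{(p)},Q^{(p)})=\E_T\,\TV(P_T,Q_T).
\]
Let $S^\star=S^\star(N,I,F,p,\varepsilon)$ be the least number of independent records from which some estimator achieves $\TV(\widehat P,P)\le\varepsilon$ with probability at least $2/3$, for every $P\in\cP$.

\subsection{Existing Guarantees}
The two finite-sample results in~\cite{ibrahim} both have $S\propto p^{-2}$. Theorem~3 there concerns an NMF algorithm. It assumes random, suitably conditioned factors and a number of variables exponential in $F$. Theorem~4 there concerns expectation maximization (EM), and assumes well-separated classes and an accurate initialization. For complete records, Tang {\it et al.}~\cite{tang} recently gave spectral estimators and minimax bounds. Identifying the factors themselves is a harder task, whose sample complexity is exponential in $F$ in the worst case~\cite{gordon}.

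\subsection{Population Recovery}
The closest earlier results concern {\it lossy population recovery}~\cite{dvir}, where an arbitrary PMF on $\{0,1\}^N$ is estimated entrywise from the same kind of records. Moitra and Saks~\cite{moitra} used complex analysis to obtain a polynomial bound for every $p>0$. Polyanskiy {\it et al.}~\cite{psw} showed that the sample complexity is $\varepsilon^{-2\max\{1,(1-p)/p\}}$ up to logarithmic factors; see also~\cite{dos}. De {\it et al.}~\cite{dst} obtained a polynomial bound for $F$ strings corrupted by bit flips at a common known rate.

These results do not determine $S^\star$. Entrywise accuracy controls total variation when the latent classes are point masses, but a general low-rank PMF may have only exponentially small entries. In the other direction, the lower bounds in~\cite{psw,dos} impose no rank constraint. We take from this literature the idea of continuing analytically from the observed data to the complete data.

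\section{Recoverability Under Missing Entries}
\subsection{Challenges}
The records allow $P^{(p)}$ to be estimated accurately, so the task is to bound $\TV$ in terms of $\TV_p$. Keeping only the complete records gives $\TV\le p^{-N}\TV_p$. Without a rank constraint this is tight, as the uniform PMFs on even-parity and odd-parity strings show. The rank must therefore enter the argument. It cannot enter through uniqueness of the factors, which may fail. A direct analytic continuation in $p$ also fails, because for nonreal $p$ a single component already has $\ell_1$ norm $(|p|+|1-p|)^N$.

\subsection{Stability Analysis}
\begin{theorem}[Stability]\label{thm:stab}
There is an absolute constant $c_0>0$ such that, for all $N,I,F$, all $p\in(0,1]$ and all $P,Q\in\cP$,
\[
\TV(P,Q)\le 4F^2\,\TV_p(P,Q)^{c_0p}.
\]
\end{theorem}

Appendix~\ref{app:stab} contains the proof, which rests on two ideas. First, we keep variable $n$ with its own random probability $1/(1+\kappa\tau_n^2)$, where $\tau_n$ is uniform on $(0,1)$. Otherwise we resample it from one reference class. The value $\kappa=0$ gives the complete data, while real $\kappa\ge4/p^2$ is controlled by the incomplete data.

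Second, we measure likelihood ratios by moments of order $s<1$. For complex $\kappa$ in a large region, each variable has $s$th moment at most one, so nothing grows with $N$. The rank enters through the inequality $|\sum_fz_f|^s\le\sum_f|z_f|^s$. In the variable $\sqrt\kappa$, the region is asymptotically a half-plane. There, a ray starting at distance $1/p$ has harmonic measure of order $p$, and this gives the exponent.

\begin{remark}
Since $I$ does not appear, Theorem~\ref{thm:stab} also holds for mixtures of $F$ product measures on arbitrary measurable spaces. Indeed, quantizing each variable cannot increase $\TV_p$, and $\TV$ is the supremum of its quantized versions.
\end{remark}

\section{Performance Analyses and Limits}
\subsection{Performance of the MLE}
\begin{theorem}[Achievability]\label{thm:mle}
Let $P\in\cP$ and $\delta\in(0,1)$. Let $\widehat P$ maximize the likelihood of $S$ records over $\cP$. With probability at least $1-\delta$,
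\[
\TV(\widehat P,P)\le4F^2\left(\frac{30NIF\log(3NIFS)+15\log(e/\delta)}{S}\right)^{c_0p/2}.
\]
In particular, for an absolute constant $C$ and any $\varepsilon\in(0,1)$, the error is at most $\varepsilon$ once
\[
S\ge NI\log(2NI/\delta)\,(2F/\varepsilon)^{C/p}.
\]
\end{theorem}
See Appendix~\ref{app:mle} for the proof. Nothing is assumed about $\bm\lambda$ or the $\A_n$'s. The same bound holds for every member of $\cP$ whose likelihood is at least that of $P$.

\subsection{Lower Bounds}
The next theorem shows that the exponent $1/p$ is unavoidable. It applies to all estimators, including those built from marginals of any order.

\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{itemize}
\item[(a)] For every $\eta\in(0,1)$ there is a constant $K$ with the following property. If $p\in(0,1]$, $\varepsilon\le(p/2)^K$, $F\ge Kp^{-1}\log(1/\varepsilon)$ and $N\ge Kp^{-2}\log(1/\varepsilon)$, then
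\[
S^\star\ge\varepsilon^{-(2-\eta)/p}.
\]
\item[(b)] If $p\le10^{-4}$, $\varepsilon\le1/3$, $F\ge4/p$ and $N\ge32p^{-2}\log F$, then
\[
S^\star\ge F^{1/(10^4p\log(4/p))}.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Part~(a) uses two mixtures of coins with interlacing biases. Part~(b) spreads one secret bit over many such pairs by means of a linear code.

To summarize the two directions, let $\gamma(p)$ be the supremum of all $\gamma>0$ with the following property: for some constant $B=B(p,\gamma)$, some estimator has error at most $(2NIF)^BS^{-\gamma}$ with probability at least $2/3$, for all $N,I,F,S$ and $P\in\cP$.

\begin{corollary}\label{cor}
For every $p\in(0,1]$,
\[
c_0p/2\le\gamma(p)\le p/2.
\]
Moreover, $\log S^\star=\Theta(p^{-1}\log(1/\varepsilon))$, with absolute constants, whenever $N,I,F\le1/\varepsilon$ and the conditions of Theorem~\ref{thm:lower}(a) hold with $\eta=1/2$.
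\end{corollary}
\begin{proof}
Theorem~\ref{thm:mle} attains every $\gamma<c_0p/2$. Conversely, suppose that $\gamma$ is attained. Take $I=2$ and the smallest $N,F$ allowed in Theorem~\ref{thm:lower}(a). Then $\varepsilon^{-(2-\eta)/p}\le\lceil((4NF)^B/\varepsilon)^{1/\gamma}\rceil$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\gamma\le p/2$. The last claim follows by combining the two theorems.
\end{proof}

\subsection{Further Discussion}
\begin{remark}[Separability does not help]
Each lower bound uses two models with the same number $F'\le F$ of equally likely classes. For each class $f$, append two binary variables whose first symbol has probability $\alpha>0$ in class $f$ and zero in the other classes. Place one of them on each side of the index splitting in~\cite{ibrahim}. Both stacked factor matrices then contain $\alpha$ times the identity, so they are separable, and the pairwise marginals identify each model.

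Appending variables cannot decrease the distance between the two PMFs. On the other hand, the new variables all take their second symbol in all $S$ samples with probability at least $1-2S\alpha$. Taking $\alpha$ small shows that Theorem~\ref{thm:lower} holds for separable models, with $2F$ more variables. Thus the identifiability conditions of~\cite[Theorem~2]{ibrahim} alone cannot yield a sample size polynomial in $1/p$, $1/\varepsilon$ and the model size. Quantitative conditions like those in~\cite[Theorem~3]{ibrahim} are necessary.
\end{remark}

\begin{remark}
For fixed $N$, a nearly root-$S$ rate does hold, with the prefactor $p^{-N}$. Corollary~\ref{cor} says that this prefactor cannot be made polynomial for any $p<1$. In lossy population recovery, by contrast, the root-$S$ rate survives for all $p\ge1/2$~\cite{psw}.
\end{remark}

\section{Conclusion}
Low rank alone makes a joint PMF recoverable from polynomially many incomplete records, and the optimal degree of the polynomial is $\Theta(1/p)$. Three questions remain open. First, our constant $c_0$ is far too small for numerical use, and we do not know whether $\gamma(p)=p/2$. Second, at constant accuracy, our upper and lower exponents of $F$ differ by a factor of order $\log(1/p)$. Third, Theorem~\ref{thm:mle} is a statistical guarantee, and does not show that EM or any efficient algorithm reaches the required likelihood.

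\appendix
\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
By continuity, we may assume that all factor entries are positive. Put $m=2F$ and write
\[
\mu=\frac{P-Q}2=\sum_{f=1}^mc_fP_f,\qquad P_f(x)=\prod_{n=1}^N\A_n(x_n,f),\qquad\sum_f|c_f|=1,
\]
where $\A_n$ now collects the columns of both models. Then $\|\mu\|_1=\TV(P,Q)$. Let $\Delta=\|\mu^{(p)}\|_1=\TV_p(P,Q)\le1$. We may assume $\Delta>0$, since otherwise $\mu=0$.

\subsection{A Random Analytic Function}
Fix a reference class $g\in[m]$. Draw $x\sim P_g$ and, independently, i.i.d.\ $\tau_1,\dots,\tau_N$ uniform on $(0,1)$. For each $f$, the ratios $t_{f,n}=\A_n(x_n,f)/\A_n(x_n,g)$ are positive, independent over $n$, and have mean one. For $\kappa\in\mathbb C\setminus(-\infty,-1]$, define
\[
U(\kappa)=\sum_{f=1}^mc_f\prod_{n=1}^N\left(1+\frac{t_{f,n}-1}{1+\kappa\tau_n^2}\right).
\]
This function is analytic, and $U(0)=\mu(x)/P_g(x)$.

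\begin{lemma}\label{lem:small}
If $\kappa\ge4/p^2$ is real, then $\E|U(\kappa)|\le\Delta$.
\end{lemma}
\begin{proof}
Let $\psi_n=1/(1+\kappa\tau_n^2)\in(0,1)$. The $n$th factor is $\psi_nt_{f,n}+(1-\psi_n)$. Expanding the product gives
\[
P_g(x)U(\kappa)=\sum_{T\subseteq[N]}\mu_T(x_T)\prod_{n\in T}\psi_n\prod_{n\notin T}(1-\psi_n)\A_n(x_n,g).
\]
Take absolute values, sum over $x$, and average over the $\tau_n$'s. We obtain
\[
\E|U(\kappa)|\le\sum_Tq^{|T|}(1-q)^{N-|T|}\|\mu_T\|_1,\qquad q=\E\psi_n=\frac{\arctan\sqrt\kappa}{\sqrt\kappa}\le p.
\]
Since $\|\mu_T\|_1$ is nondecreasing in $T$, the right side is nondecreasing in $q$. At $q=p$ it equals $\Delta$.
\end{proof}

\subsection{Fractional Moments at Complex Parameters}
For $0<s\le1$, call $(\kappa,s)$ {\it admissible} if
\begin{equation}\label{eq:adm}
\int_0^1\left(\left|1+\frac{t-1}{1+\kappa\tau^2}\right|^s-1-s\Re\frac{t-1}{1+\kappa\tau^2}\right)d\tau\le0\quad\text{for all }t>0.
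\end{equation}
At $t=t_{f,n}$, the term linear in $t-1$ has mean zero. So each factor in $U(\kappa)$ has $s$th absolute moment at most one. By independence and the subadditivity of $|\cdot|^s$,
\begin{equation}\label{eq:bounded}
\E|U(\kappa)|^s\le\sum_f|c_f|^s\le m\quad\text{whenever $(\kappa,s)$ is admissible.}
\end{equation}

\begin{lemma}\label{lem:near}
If $\Re\kappa\ge-1/11$ and $|\Im\kappa|\le1/8$, then $(\kappa,1/2)$ is admissible.
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, the number $1+\kappa\tau^2$ has real part at least $10/11$ and imaginary part at most $1/8$ in magnitude. Its reciprocal $z=\alpha+i\beta$ therefore satisfies $0<\alpha\le1.1$ and $|\beta|\le0.16\alpha$. Put $y=t-1$ and $u=\alpha y\ge-1.1$. Then
\[
(1+u/2)^4-|1+zy|^2=y^2\left[\alpha^2\left(\frac{1+u}2+\frac{u^2}{16}\right)-\beta^2\right].
\]
The expression in round brackets on the right is increasing for $u\ge-1.1$, and it exceeds $0.16^2$ at $u=-1.1$. Hence $|1+zy|^{1/2}\le1+\alpha y/2$, and the integrand of~\eqref{eq:adm} is nonpositive.
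\end{proof}

The next lemma is where the average over $\tau$ is needed.

\begin{lemma}\label{lem:far}
Let $\Re v>0$ and $\rho=\Re v/|v|$. If $\rho^3|v|\ge4$ and $0<s\le\rho^3/24$, then $(v^2,s)$ is admissible.
\end{lemma}
\begin{proof}
Fix $t>0$. For $\Re u>0$, let $y(u)=(t-1)/(1+u^2)$. For $\sigma\in[0,1]$,
\[
1+\sigma y(u)=\frac{t_\sigma+u^2}{1+u^2},\qquad t_\sigma=1+\sigma(t-1)>0.
\]
This number is not in $(-\infty,0]$, because $u^2$ is not. Thus, with principal powers,
\[
D(u)=(1+y(u))^s-1-sy(u)
\]
is analytic in the right half-plane. For real $r>0$, put $\varphi(r)=-D(r)\ge0$, and let $J=\int_0^\infty\varphi(r)\,dr$.

\smallskip\noindent{\it Step 1: The real axis.} As a function of $\psi=1/(1+r^2)$, the quantity $\varphi$ is convex and vanishes at $\psi=0$. Hence $(1+r^2)\varphi(r)$ is nonincreasing in $r$. Since $\varphi$ is also bounded, we get $\varphi(1)\le J<\infty$ and
\begin{equation}\label{eq:tail}
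\int_R^\infty\varphi(r)\,dr\le\frac{2\varphi(1)}R\le\frac{2J}R\qquad(R\ge1).
\end{equation}

\smallskip\noindent{\it Step 2: Comparison with the real axis.} Suppose $\Re u\ge\rho|u|>0$. For every $a>0$,
\[
|a+u^2|\ge|u|\Re(a/u+u)\ge\rho(a+|u|^2).
\]
Consequently, the quantity
\[
w_\sigma(u):=|y(u)|^2|1+\sigma y(u)|^{s-2}=(t-1)^2|1+u^2|^{-s}|t_\sigma+u^2|^{s-2}
\]
satisfies $w_\sigma(u)\le\rho^{-2}w_\sigma(|u|)$. Write $y=y(u)$ and $h(\sigma)=(1+\sigma y)^s$. Taylor's formula gives $D(u)=\int_0^1(1-\sigma)h''(\sigma)\,d\sigma$. In particular, $\varphi(r)=s(1-s)\int_0^1(1-\sigma)w_\sigma(r)\,d\sigma$, and so
\begin{equation}\label{eq:D}
|D(u)|\le\rho^{-2}\varphi(|u|).
\end{equation}

Next let $G=|h|$ and $q=y/(1+\sigma y)$. Differentiating in $\sigma$,
\[
G''=G\,[s^2(\Re q)^2-s\Re(q^2)],\qquad h''=s(s-1)q^2h.
\]
Since $|h-G|\le\pi sG$, it follows that $G''-\Re h''\le(2+\pi)s^2G|q|^2\le6s^2w_\sigma(u)$. Integrating against $1-\sigma$ and using $s\le1/2$, we obtain
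\begin{equation}\label{eq:mod}
|1+y(u)|^s-1-s\Re y(u)\le\Re D(u)+12s\rho^{-2}\varphi(|u|).
\end{equation}

\smallskip\noindent{\it Step 3: Rotating the ray.} By~\eqref{eq:D} and Step~1, $D$ is bounded and is $O(|u|^{-2})$ in the sector $\Re u\ge\rho|u|$. Cauchy's theorem gives $\int_0^\infty D(v\tau)\,d\tau=-J/v$, whose real part is $-\rho J/|v|$. By~\eqref{eq:tail} and~\eqref{eq:D}, the range $\tau>1$ contributes at most $2J/(\rho^2|v|^2)$ in magnitude. Now integrate~\eqref{eq:mod} along $u=v\tau$, $0<\tau<1$. The left side of~\eqref{eq:adm} is at most
\[
\frac J{|v|}\left(-\rho+\frac2{\rho^2|v|}+\frac{12s}{\rho^2}\right)\le\frac J{|v|}\left(-\rho+\frac\rho2+\frac\rho2\right)=0.\qedhere
\]
\end{proof}

\subsection{Interpolation}
We use a standard device in the spirit of Stein's interpolation theorem~\cite{stein}. Let $\Omega$ be a slit half-plane or a slit rectangle, and let $\omega$ be its harmonic measure at $z\in\Omega$. If $V$ is bounded, analytic in $\Omega$, and continuous up to the finite boundary, then
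\[
\log|V(z)|\le\int\log|V|\,d\omega.
\]
For this fact, and for the conformal invariance and domain monotonicity of harmonic measure, see~\cite[Ch.~4]{ransford}.

\begin{lemma}\label{lem:interp}
Let $V$ be a random function of this kind. Suppose that $\E|V(\zeta)|^{s(\zeta)}\le M(\zeta)$ on $\partial\Omega$, where $s>0$ and $\log M$ is bounded. If $s_0>0$ and $s_0\int s^{-1}d\omega\le1$, then
\[
\E|V(z)|^{s_0}\le\exp\left(s_0\int\frac{\log M}s\,d\omega\right).
\]
\end{lemma}
\begin{proof}
The measure $d\omega'=(s_0/s)\,d\omega$ has some mass $a\le1$. By the inequality above and Jensen's inequality,
\[
|V(z)|^{s_0}e^{-\int\log M\,d\omega'}\le\exp\int\log\frac{|V|^s}M\,d\omega'\le1-a+\int\frac{|V|^s}M\,d\omega'.
\]
The right side has expectation at most one.
\end{proof}

\noindent{\it Step 1: From large $\kappa$ to a fixed interval.} For $\Re\zeta\ge0$, set
\[
v(\zeta)=500\big((1+\zeta)+(1+\zeta)^{3/4}\big),\qquad V(\zeta)=U(v(\zeta)^2).
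\]
We have $\Re v\ge500$ and $|1+v^2\tau_n^2|=|v\tau_n+i||v\tau_n-i|\ge(500\tau_n)^2$. So each realization of $V$ is bounded and analytic on the closed half-plane.

Since $\cos(3\pi/8)>1/3$, we also have $\Re v\ge\frac{500}3|1+\zeta|^{3/4}$, while $|v|\le1000|1+\zeta|$. Therefore
\[
\rho\ge\tfrac16|1+\zeta|^{-1/4},\qquad\rho^3|v|=\rho^2\Re v\ge4.
\]
By Lemma~\ref{lem:far}, the pair $(v(\zeta)^2,\,10^{-4}|1+\zeta|^{-3/4})$ is admissible.

Let $X=3/p$ and $\Omega=\{\Re\zeta>0\}\setminus[X,\infty)$. On the imaginary axis, take $s(\zeta)=10^{-4}|1+\zeta|^{-3/4}$ and $M=m$, as~\eqref{eq:bounded} allows. On the slit, take $s=1$ and $M=\Delta$, as Lemma~\ref{lem:small} allows.

Let $\omega$ be the harmonic measure at a point $\xi\in[1,2]$. The map $z\mapsto X\sin(\pi z/2)$ takes the strip $0<\Re z<1$ conformally onto $\Omega$, and takes the line $\Re z=1$ to the slit. Hence the slit has measure $\frac2\pi\arcsin(\xi/X)\ge p/5$. On the imaginary axis $\zeta=iy$, the measure $\omega$ is dominated by the Poisson kernel of the half-plane, which is at most $2/(\pi(1+y^2))$. Thus
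\[
\int\frac{d\omega}s\le1+\frac{2\cdot10^4}\pi\int_{\mathbb R}(1+y^2)^{-5/8}\,dy=:\frac1{s_0}<\infty.
\]
Here $s_0<1/2$ is an absolute constant. Lemma~\ref{lem:interp} yields
\begin{equation}\label{eq:interval}
\E|U(\kappa)|^{s_0}\le m\Delta^{s_0p/5}\qquad\text{for }\kappa\in{\cal K}:=[v(1)^2,v(2)^2].
\end{equation}

\smallskip\noindent{\it Step 2: From the interval to $\kappa=0$.} Consider the rectangle
\[
-1/11<\Re\kappa<v(2)^2+1,\qquad|\Im\kappa|<1/8,
\]
with ${\cal K}$ removed. This domain does not depend on any parameter. The harmonic measure of ${\cal K}$ at $0$ is therefore an absolute constant $\omega_0>0$. On the outer boundary, Lemma~\ref{lem:near}, \eqref{eq:bounded} and Jensen's inequality give $\E|U|^{s_0}\le m^{2s_0}\le m$. Combining this with~\eqref{eq:interval} in Lemma~\ref{lem:interp}, with $s\equiv s_0$, gives
\begin{equation}\label{eq:zero}
\sum_xP_g(x)\left|\frac{\mu(x)}{P_g(x)}\right|^{s_0}=\E|U(0)|^{s_0}\le m\Delta^{c_0p},\qquad c_0:=\frac{\omega_0s_0}5.
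\end{equation}

\smallskip\noindent{\it Step 3: Summing over the reference classes.} For each $x$, choose $g$ that maximizes $P_g(x)$. Then $|\mu(x)|\le P_g(x)$, so $|\mu(x)|\le P_g(x)|\mu(x)/P_g(x)|^{s_0}$. Summing~\eqref{eq:zero} over $g$ gives $\|\mu\|_1\le m^2\Delta^{c_0p}$, which is the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}
We bound $\TV_p(\widehat P,P)$ by the usual bracketing argument; cf.~\cite{wong}. Let $M=(F+NI)S$. For $Q\in\cP$, round every parameter up to a multiple of $1/M$, and call the resulting tensor $\overline Q$. Then $\overline Q^{(p)}\ge Q^{(p)}$ entrywise, and the total mass $w$ of $\overline Q^{(p)}$ satisfies
\[
1\le w\le(1+F/M)(1+I/M)^N\le e^{1/S}.
\]
There are at most $(M+1)^{F(NI+1)}\le\exp(2NIF\log(3NIFS))$ rounded tensors.

Let $r>0$, and suppose that $r':=\TV_p(P,Q)\ge r$. Write $a=P^{(p)}$ and $b=\overline Q^{(p)}$. By the Cauchy--Schwarz inequality,
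\[
\Big(\sum\sqrt{ab}\Big)^2\le\sum\min(a,b)\sum\max(a,b)\le(w-r')(w+r')\le w^2-r^2.
\]
If $Q$ has likelihood at least that of $P$ on the records $\bm d_1,\dots,\bm d_S$, then $\prod_j\sqrt{b(\bm d_j)/a(\bm d_j)}\ge1$. The latter event depends on $Q$ only through $\overline Q$. By Markov's inequality, its probability is at most
\[
(w^2-r^2)^{S/2}\le w^Se^{-Sr^2/(2w^2)}\le e^{1-Sr^2/15}.
\]
Choose $r^2=15(2NIF\log(3NIFS)+\log(e/\delta))/S$. A union bound over the rounded tensors shows that $\TV_p(\widehat P,P)\le r$ with probability at least $1-\delta$.

Theorem~\ref{thm:stab} now gives the first claim. The error is at most $\varepsilon$ when $r^2\le(\varepsilon/(4F^2))^{2/(c_0p)}$, and the stated sample size ensures this when $C$ is large enough.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use Le Cam's two-point method. If $\TV(P,Q)>2\varepsilon$, a successful estimator tells $P$ from $Q$ with error probability at most $1/3$ under each. The two laws of the $S$ records are then at distance at least $1/3$. Both $\TV$ and ${\rm H}^2$ are subadditive over independent records, and $\TV\le{\rm H}$. Hence
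\begin{equation}\label{eq:lecam}
S^\star\ge\max\left\{\frac1{3\,\TV_p(P,Q)},\ \frac1{9\,{\rm H}^2(P^{(p)},Q^{(p)})}\right\}.
\end{equation}
It suffices to construct binary examples with at most $N$ variables and at most $F$ classes. Constant variables and unused symbols can then be added.

\subsection{Interlacing Mixtures of Coins}
The basic pair is a moment-matching construction on Chebyshev nodes. Moment matching is a standard source of lower bounds for mixtures; see, e.g., \cite{wu}. Let $R_\theta$ be the law of $n$ i.i.d.\ signs with mean $\cos\theta$. For even $k\ge2$ and $b\in\{0,1\}$, define
\[
P_b=\frac1k\sum_{j=0}^{k-1}R_{(2j+b)\pi/k},\qquad\overline P=\frac{P_0+P_1}2,\qquad\nu=\frac{P_0-P_1}2.
\]
We will use the bound~\cite[Theorem~11.1.4]{cover}
\begin{equation}\label{eq:types}
\Pr[{\rm Bin}(M,q)=h]\ge\frac{\exp(-M\,\mathbb D_{\rm KL}(h/M\,\|\,q))}{M+1}.
\end{equation}

\begin{lemma}\label{lem:coins}
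For every $T\subseteq[n]$, the following hold.
\begin{itemize}
\item[(i)] If $y\ge1/k$, then $\|\nu_T\|_1\le3e^{-ky}(\cosh y)^{|T|}$.
\item[(ii)] If $n\ge k$ is even, then $\|\nu\|_1\ge\frac2{n+1}\exp\big(-\frac{k^2}{2n}(1+\frac{k^2}{n^2})\big)$.
\item[(iii)] If $k^2\ge10n$, then ${\rm H}^2((P_0)_T,(P_1)_T)\le12k(n+1)\|\nu_T\|_1^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Expand the trigonometric polynomial $R_\theta=\sum_l\widehat R_le^{il\theta}$. Averaging over the two grids gives $\nu=\sum_{l\text{ odd}}\widehat R_{lk}$, where $l$ takes both signs.

(i) We have $|1+\cos(\theta\pm iy)|+|1-\cos(\theta\pm iy)|=2\cosh y$. Hence $\|(R_{\theta\pm iy})_T\|_1=(\cosh y)^{|T|}$. Shifting the contour in the Fourier integral gives $\|(\widehat R_l)_T\|_1\le e^{-|l|y}(\cosh y)^{|T|}$. Sum over the odd multiples of $k$, and use $2/(1-e^{-2})<3$.

(ii) The product of the $n$ signs has mean $\cos^n\theta$ under $R_\theta$. The $l$th Fourier coefficient of $\cos^n\theta$ is the probability that a sum of $n$ fair signs equals $l$. Testing $\nu$ against this product therefore gives
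\[
\|\nu\|_1\ge2\Pr[{\rm Bin}(n,\tfrac12)=(n+k)/2].
\]
Now apply~\eqref{eq:types}. For $u=k/n\le1$,
\[
\mathbb D_{\rm KL}\big(\tfrac{1+u}2\,\big\|\,\tfrac12\big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2(1+u^2)}2.
\]

(iii) The case $T=\emptyset$ is trivial, so let $M=|T|\ge1$. By exchangeability, both distances are unchanged if we keep only the number $h$ of positive signs. Write $h/M=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$. Since $k$ is even, there is a multiple $\theta'\in(0,\pi)$ of $\pi/k$ that lies between $\theta$ and $\pi/2$ and has $|\theta-\theta'|\le\pi/k$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
\[
\mathbb D_{\rm KL}\left(\frac hM\,\Big\|\,\frac{1+\cos\theta'}2\right)\le\frac{(\cos\theta-\cos\theta')^2}{\sin^2\theta'}\le\frac{\pi^2}{k^2}\le\frac1n.
\]
By~\eqref{eq:types}, $\overline P_T(h)\ge1/(6k(n+1))$ for every $h$. The claim follows from ${\rm H}^2\le2\sum_h\nu_T(h)^2/\overline P_T(h)$.
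\end{proof}

\subsection{Proof of Part (a)}
Fix an integer $a$ with $9/a^2\le\eta$, and put
\[
L=\log(1/\varepsilon),\quad\ell=\lfloor(1-2a^{-2})L\rfloor,\quad r=\lceil a/p\rceil,\quad k=2r\ell,\quad n=rk.
\]
Then $k\le4aL/p$ and $n\le8a^2L/p^2$. Recall that $L\ge K\log(2/p)$. If $K$ is large enough in terms of $a$, then $k\le F$, $n\le N$, and
\[
\ell\ge\max\{5,(1-3a^{-2})L\},\qquad972k(n+1)\le e^{L/a^2}.
\]
Since $k^2/(2n)=\ell$ and $k/n\le1/a$, Lemma~\ref{lem:coins}(ii) gives
\[
\TV(P_0,P_1)\ge\frac{2e^{-\ell(1+a^{-2})}}{n+1}\ge\frac{2\varepsilon e^{L/a^2}}{n+1}>2\varepsilon.
\]

Take $y=1/(pr)\le1/a$, so that $ky=pny^2=2\ell/p$. Since $\sinh^2y\le y^2(1+y^2)$ for $0\le y\le1$,
\[
\E_T(\cosh y)^{2|T|}=(1+p\sinh^2y)^n\le\exp\big((2\ell/p)(1+a^{-2})\big).
\]
Parts (i) and (iii) of Lemma~\ref{lem:coins} then give
\[
{\rm H}^2(P_0^{(p)},P_1^{(p)})=\E_T\,{\rm H}^2((P_0)_T,(P_1)_T)\le108k(n+1)\exp\big(-(2\ell/p)(1-a^{-2})\big).
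\]
By~\eqref{eq:lecam},
\[
\log S^\star\ge\frac{2L}p(1-4a^{-2})-\frac L{a^2}\ge\frac{(2-\eta)L}p.
\]
This proves part~(a).\hfill$\square$

\subsection{Proof of Part (b)}
\noindent{\it Step 1: One block.} Choose an even $k\in[1/p,2/p]$ and let $n=8k^2$. For $\theta,\theta'\in[0,\pi]$,
\[
\sum_x\sqrt{R_\theta(x)R_{\theta'}(x)}=\cos^n\frac{\theta-\theta'}2\le e^{-n(\theta-\theta')^2/8}.
\]
Fold the two grids into $[0,\pi]$. Each angle of $P_0$ differs from the angles of $P_1$ by odd multiples of $\pi/k$, and each distance occurs at most four times. Therefore
\[
\sum_x\min(P_0(x),P_1(x))\le\sum_x\sqrt{P_0(x)P_1(x)}\le4\sum_{l\ge1}e^{-\pi^2l^2}<10^{-3}.
\]
So a complete sample from $P_b$ reveals $b$ with error probability below $10^{-3}$.

For an incomplete sample, apply Lemma~\ref{lem:coins}(i) with $y=1/(16pk)\in[1/k,1]$. Using $\cosh y\le1+y^2$, we get
\[
\|\nu^{(p)}\|_1\le3e^{-ky+pny^2}=3e^{-1/(32p)}=:\beta<1.
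\]

\smallskip\noindent{\it Step 2: A pair of cosets.} We use a Gilbert--Varshamov argument for a code and its dual, as in~\cite{cs}. Let $d=2r+1$, where $d=1$ or $d\ge17$. For a basis $g_1,\dots,g_d$ of $\mathbb F_2^d$ with dual basis $h_1,\dots,h_d$, define
\[
{\cal C}_b=bg_{r+1}+{\rm span}(g_1,\dots,g_r),\qquad{\cal W}=h_{r+1}+{\rm span}(h_{r+2},\dots,h_d).
\]
There is a basis for which every vector in ${\cal C}_1\cup{\cal W}$ has Hamming weight above $d/10$. This is clear for $d=1$. For $d\ge17$, choose the basis uniformly at random. Each of the $2^{r+1}$ listed vectors is then uniform among the nonzero vectors. By the entropy bound on a Hamming ball, it has weight at most $d/10$ with probability at most $2^{-0.531d}$. The union bound is $2^{0.5-0.031d}<1$.

\smallskip\noindent{\it Step 3: The two models.} Let $Q_b$ be the average of $P_{z_1}\otimes\dots\otimes P_{z_d}$ over $z\in{\cal C}_b$. It has at most $(2k)^d\le(4/p)^d$ classes and at most $32d/p^2$ variables.

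Given a complete sample, decode each block. By Markov's inequality, fewer than $d/20$ blocks are wrong with probability at least $0.98$. The cosets ${\cal C}_0$ and ${\cal C}_1$ are more than $d/10$ apart, so the nearer coset then identifies $b$. Hence $\TV(Q_0,Q_1)\ge0.96>2\varepsilon$.

Next substitute $P_z=\overline P+(-1)^z\nu$ and expand. The averages of $(-1)^{w\cdot z}$ over ${\cal C}_0$ and ${\cal C}_1$ agree unless $w\in{\cal W}$, in which case they are $1$ and $-1$. Thus
\[
\frac{Q_0-Q_1}2=\sum_{w\in{\cal W}}\ \bigotimes_{j=1}^d\big(w_j\nu+(1-w_j)\overline P\big).
\]
Erasures act independently on the blocks. For $p\le10^{-4}$ it follows that
\[
\TV_p(Q_0,Q_1)\le2^d\beta^{d/10}\le e^{-d/(400p)}.
\]
By~\eqref{eq:lecam}, $S^\star\ge e^{d/(500p)}$, provided that the models fit in $\cP$.

Finally, take the largest allowed $d$ with $d\le\log F/\log(4/p)$. The hypotheses on $N$ and $F$ ensure that it exists and that the models fit. Since $d\ge\log F/(17\log(4/p))$, part~(b) follows.\hfill$\square$

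\end{document}
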